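# Universal Inductive Inference by Popperian Machines in Noncomputable Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning machine is $*$-Popperian on a function if only finitely many of its conjectures on that function are nontotal programs. Case, Jain and Ngo Manguelle showed that a machine which $\mathbf{Bc}^*$-identifies every recursive function can be $*$-Popperian on all recursive functions, but not on all total functions. The boundary between these two results is located. On a class of inputs closed downward under Turing reducibility, such a machine exists iff one limiting recursive function bounds how long programs can agree with the nonrecursive inputs. Chance turns out to be harmless: a single universal machine is almost surely $*$-Popperian on the output of every probabilistic algorithm and of every stationary process. No nonrecursive r.e. oracle is harmless, although every minimal degree below $\mathbf 0'$ is. For reliable explanatory identification, the inclusions obtained by varying the class of inputs are characterized by $\Pi^0_1$ classes.

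## 1 Introduction

Suppose a scientist $\mathbf M$ is shown the outcomes $f(0),f(1),\ldots$ of a series of experiments and, after each one, proposes a computer program as a theory of $f$. We say that $\mathbf M$ $\mathbf{Bc}^*$-identifies $f$ if, from some point on, each proposed program computes $f$ at all but finitely many arguments. Harrington proved that one algorithmic scientist succeeds in this sense on every recursive function [4]. Call such a machine *universal*.

A program which diverges on an experiment makes no prediction that the experiment could contradict. Motivated by Popper's demand for refutability [15], Case, Jain and Ngo Manguelle [3] call $\mathbf M$ $*$-Popperian on $f$ if it proposes a nontotal program only finitely often. They prove, with Chen, that a universal machine can be $*$-Popperian on all recursive functions. They also prove that none is $*$-Popperian on all total functions.

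The first result assumes that nature is deterministic and computable. The second allows nature to be anything at all. A computable mechanism which tosses coins is covered by neither. This suggests the question studied here.

> *How much noncomputability may the world contain before a universal machine must give up refutability?*

Section 4 answers it. Call a class of possible inputs a *world* if it contains everything computable from any one of its members. By Theorem 3, some universal machine is $*$-Popperian on a world iff there is a limiting recursive $h$ with the following property: for each nonrecursive $f$ in the world, almost every program $j$ fails to reproduce the first $h(j)$ values of $f$.

Section 5 shows that the functions computable from 2-random sets have such a bound. Hence one universal machine is almost surely $*$-Popperian on the output of every probabilistic algorithm. The same machine can also handle all stationary processes, computable or not (Corollary 1). Section 6 shows that no nonrecursive r.e. oracle can be tolerated, however weak, and determines which limiting recursive oracles can.

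Section 7 considers the other contrasts in [3] between recursive and arbitrary inputs. These concern bounded numbers of anomalies and the reliable machines of [1, 14]. Here chance does cost learning power (Corollary 4). Theorem 9 characterizes the inclusions between reliable $\mathbf{Ex}$-identification on any two worlds. In particular, reliability on the functions computable in an oracle costs nothing exactly when the oracle is *low for isomorphism*. It costs as much as reliability on all total functions exactly when the oracle is *high for isomorphism*.

The criteria in [3] are defined for an arbitrary class of inputs, as are the reliability notions of [10]. We know of no earlier work locating these thresholds. The closest work on the recursion-theoretic side is as follows. Our bound $h$ is a limiting version of Miller's hyperavoidability [13], which amounts to a recursive lower bound on initial segment complexity [11]. Hölzl and Porter [8] obtain a common bound of that kind for the sequences random for a computable continuous measure, and show that it can fail when the measure has atoms. Kurtz [12] showed that one limiting recursive function dominates everything computable from almost every oracle. Theorem 4 strengthens this result, since our bound implies such domination (Lemma 3) and is not implied by it (Theorem 6). Borrowed techniques are credited where they are used.

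## 2 Preliminaries

For recursion theory see [16], and for randomness see [5]. $N$ is the set of natural numbers, $\mathcal T$ the class of total functions from $N$ to $N$, and $\mathcal R$ the class of recursive functions. Sets are identified with their characteristic functions. For an oracle $A$, let $\mathcal R^A=\{f\in\mathcal T\mid f\le_T A\}$.

We fix an acceptable programming system $\varphi$, with relativization $\varphi^A$. $K$ is the halting set, so the $K$-recursive functions are the limiting recursive ones. A *numbering* is a sequence $\psi_0,\psi_1,\ldots$ of partial functions such that $\psi_j(x)$ is partial recursive in $j$ and $x$. The pairing function satisfies $\langle x,y\rangle\ge\max(x,y)$.

We write $\eta=^a f$ if $\eta$ is undefined or differs from $f$ on at most $a$ arguments, where $a=*$ means finitely many. A function $d$ *dominates* $g$ if $g(n)<d(n)$ for all but finitely many $n$.

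The letters $\sigma,\tau,\rho$ range over finite sequences of numbers, and $f[n]=(f(0),\ldots,f(n-1))$. For a partial function $\eta$, $\sigma\subseteq\eta$ means that $\eta(x)$ is defined and equals $\sigma(x)$ for all $x<|\sigma|$. The relation $\sigma\subseteq\varphi_j$ is r.e., hence decidable from $K$. A dot denotes concatenation, and $2\rho$ is $\rho$ with every entry doubled.

A *tree* is a nonempty set $U$ of finite sequences closed under initial segments. It may branch infinitely. $[U]$ is its class of infinite paths. A $\Pi^0_1$ *class* is a class $[U]$ with $U$ recursive.

$\lambda$ is the fair coin measure on subsets of $N$. A set is *2-random* if it is Martin-Löf random relative to $K$. We use the following standard facts [5].

(F1) Almost every set is 2-random. If $X$ is 2-random, so are $X\triangle K$ and $\sigma\cdot X$, for binary $\sigma$.

(F2) If $V_0,V_1,\ldots$ are uniformly $K$-r.e. open sets with $\sum_j\lambda(V_j)<\infty$, then each 2-random set lies in only finitely many $V_j$.

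(F3) If $f$ is not recursive, then $\lambda(\{X\mid f\le_T X\})=0$.

## 3 Learning Paradigms

### 3.1 Identification

A *machine* is a total recursive map $\mathbf M$ from finite sequences to $N\cup\{?\}$ which never returns to $?$ after conjecturing a number. It *converges* on $f$ to $e\in N$ if $\mathbf M(f[n])=e$ for all large $n$.

**Definition 1** [4, 7] Let $a\in N\cup\{*\}$.

(a) $\mathbf M$ $\mathbf{Ex}^a$-*identifies* $f$ iff it converges on $f$ to some $e$ with $\varphi_e=^a f$.

(b) $\mathbf M$ $\mathbf{Ex}^0_0$-*identifies* $f$ iff it $\mathbf{Ex}^0$-identifies $f$ and conjectures only one number on $f$.

(c) $\mathbf M$ $\mathbf{Bc}^a$-*identifies* $f$ iff $\varphi_{\mathbf M(f[n])}=^a f$ for all large $n$.

$\mathbf{Ex}$ abbreviates $\mathbf{Ex}^0$. A machine identifies $\mathcal S\subseteq\mathcal R$ if it identifies each member of $\mathcal S$.

### 3.2 Popperian and Reliable Identification

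Call $\sigma$ *bad for* $\mathbf M$ if $\mathbf M(\sigma)$ is a program for a nontotal function.

**Definition 2** [3] $\mathbf M$ is $*$-*Popperian on* $\mathcal C\subseteq\mathcal T$ iff each $f\in\mathcal C$ has only finitely many bad initial segments. For a criterion $\mathbf I$, $\mathbf P^*_{\mathcal C}\mathbf I$ consists of the classes $\mathbf I$-identified by such machines.

**Definition 3** [1, 3, 14] $\mathbf M$ is $\mathbf{Ex}^a$-*reliable on* $\mathcal C$ iff it $\mathbf{Ex}^a$-identifies every $f\in\mathcal C$ on which it converges. $\mathbf R_{\mathcal C}\mathbf{Ex}^a$ consists of the classes $\mathbf{Ex}^a$-identified by such machines. *Reliable* means $\mathbf{Ex}$-reliable, and $\mathbf R_{\mathcal C}\mathbf{Ex}^0_0$ is defined in the same way.

When a machine is given as a $\mathbf{Bc}^a$-learner, we replace each $?$ by a program for the zero function. This affects neither identification nor badness.

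**Theorem 1** [3, Theorems 21, 22 and 42, Corollary 4]

(a) $\mathcal R\in\mathbf P^*_{\mathcal R}\mathbf{Bc}^*$.

(b) $\mathcal R\notin\mathbf P^*_{\mathcal T}\mathbf{Bc}^*$.

(c) $\mathbf P^*_{\mathcal R}\mathbf{Ex}^0_0$ *is contained neither in* $\mathbf R_{\mathcal T}\mathbf{Ex}^*$ *nor in any* $\mathbf P^*_{\mathcal T}\mathbf{Bc}^m$, $m\in N$.

### 3.3 Worlds

**Definition 4** A *world* is a nonempty $\mathcal C\subseteq\mathcal T$ such that $g\le_T f$ and $f\in\mathcal C$ imply $g\in\mathcal C$.

$\mathcal R$ is the least world, $\mathcal T$ is the greatest, and each $\mathcal R^A$ is a world. Closure under joins is not required.

**Definition 5** A class $\mathcal C\subseteq\mathcal T$ is *harmless* iff $\mathcal R\in\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$. An oracle $A$ is *harmless* iff $\mathcal R^A$ is.

## 4 Characterizing the Harmless Worlds

We begin by observing that guarantees of refutability can be combined.

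**Lemma 1** *If* $\mathcal S\in\mathbf P^*_{\mathcal C}\mathbf{Bc}^*\cap\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$, *then* $\mathcal S\in\mathbf P^*_{\mathcal C\cup\mathcal D}\mathbf{Bc}^*$. *In particular,* $\mathbf P^*_{\mathcal C}\mathbf{Bc}^*=\mathbf P^*_{\mathcal C\cup\mathcal R}\mathbf{Bc}^*$.

Proof. Given the two machines, conjecture a program which runs both of their conjectures in parallel and returns the first answer. It is total if either conjecture is total. It computes $f$ almost everywhere if both do. The last assertion follows from Theorem 1(a). ∎

The next theorem characterizes $\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$ for every $\mathcal C$. Its machine adapts the version of Harrington's machine in [3, Theorem 21].

**Theorem 2** *Let* $\mathcal S\subseteq\mathcal R$ *and* $\mathcal C\subseteq\mathcal T$. *Then* $\mathcal S\in\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$ *iff there is a numbering* $\psi$ *such that*

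(i) $\mathcal S\subseteq\{\psi_j\mid j\in N\}$, *and*

(ii) *for each* $f\in\mathcal C$, *there are only finitely many* $j$ *such that* $\psi_j$ *is nontotal and* $f[j]\subseteq\psi_j$.

Proof. Suppose $\psi$ is given. Let $\mathbf M(\sigma)$ be the following program. On input $y$ it goes to stage $y$.

> Begin stage $s$
>
> 1. Find the least $j\le|\sigma|$ for which $\sigma\subseteq\psi_j$ is verified within $s$ steps. If there is none, output $0$ and halt.
> 2. If $\psi_j(y)$ converges within $s$ steps, output its value and halt. Otherwise go to stage $s+1$.
>
> End stage $s$

Let $f\in\mathcal S$ have least $\psi$-index $p$. For large $n$, we have $n\ge p$ and $f[n]\not\subseteq\psi_j$ for all $j<p$. Fix such an $n$. For all large $y$, the program $\mathbf M(f[n])$ selects $p$ at every stage and so outputs $f(y)$. Thus $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal S$.

Now let $f\in\mathcal C$. If $\mathbf M(f[n])$ diverges on $y$, the selected index settles on some $j\le n$ with $f[n]\subseteq\psi_j$ and $\psi_j(y)$ undefined. By (ii), $j$ lies in a finite set independent of $n$. A nontotal $\psi_j$ contains $f[n]$ for only finitely many $n$. So $\mathbf M$ is $*$-Popperian on $f$.

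Conversely, let $\mathbf M$ witness $\mathcal S\in\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$. By Lemma 1 we may suppose that $\mathbf M$ is also $*$-Popperian on $\mathcal R$. Effectively list all pairs $(\sigma_j,\tau_j)$ with $\sigma_j\subseteq\tau_j$, in such a way that $|\sigma_j|\le j$. Let $\psi_j$ have the same domain as $\varphi_{\mathbf M(\sigma_j)}$, and on that domain put

$$\psi_j(x)=\begin{cases}\tau_j(x),&\text{if }x<|\tau_j|;\\ \varphi_{\mathbf M(\sigma_j)}(x),&\text{otherwise.}\end{cases}$$

On each $f\in\mathcal S$, some conjecture is a total finite variant of $f$. This gives (i).

If $\psi_j$ is nontotal and $f[j]\subseteq\psi_j$, then $\sigma_j$ is a bad initial segment of $f$. Moreover, $j$ is at most the least argument on which $\mathbf M(\sigma_j)$ diverges. For $f\in\mathcal C$ this bounds $j$, giving (ii). ∎

For $\mathcal S=\mathcal R$ and a world $\mathcal C$, the numbering can be replaced by a rate of growth.

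**Definition 6** A function $h\in\mathcal T$ is a *refutation bound for* $f$ iff $f[h(j)]\not\subseteq\varphi_j$ for all but finitely many $j$. It is a *refutation bound for a class* $\mathcal C$ iff it is one for every $f\in\mathcal C-\mathcal R$.

Each nonrecursive function has a refutation bound. A recursive function has none, since it has infinitely many programs.

**Theorem 3** *A world is harmless iff it has a* $K$-*recursive refutation bound.*

Two lemmas are needed. The first isolates a diagonalization of the kind used in [3, Theorem 17]. Given a machine $\mathbf M$ which never outputs $?$, define $\eta_\sigma$ by

$$\eta_\sigma(x)=\begin{cases}\sigma(x),&\text{if }x<|\sigma|;\\ 2+2\max\{\varphi_{\mathbf M(\eta_\sigma[n])}(x)\mid |\sigma|\le n\le x\},&\text{otherwise.}\end{cases}$$

The value is undefined if anything needed to compute it is undefined. Thus $\eta_\sigma$ is partial recursive uniformly in $\sigma$, and its values beyond $\sigma$ are even.

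**Lemma 2** *Either* $\eta_\sigma$ *is total and not* $\mathbf{Bc}^*$-*identified by* $\mathbf M$, *or* $\eta_\sigma$ *is a finite sequence and some* $\rho$ *with* $\sigma\subseteq\rho\subseteq\eta_\sigma$ *is bad for* $\mathbf M$.

Proof. If $\eta_\sigma$ is total, then for each $n\ge|\sigma|$ the conjecture $\mathbf M(\eta_\sigma[n])$ is wrong at every $x\ge n$. Otherwise let $x$ be the least argument where $\eta_\sigma$ is undefined. All later values are undefined too, and one of the conjectures in the formula diverges on $x$. ∎

The second lemma uses the idea behind Kurtz's construction of weakly 1-generic sets from hyperimmune degrees [12].

**Lemma 3** *If* $\mathcal C$ *is a harmless world, then one* $K$-*recursive function dominates all members of* $\mathcal C$.

Proof. Let $\mathbf M$ witness harmlessness. By Lemma 2 each $\eta_\sigma$ is finite, so $K$ computes it from $\sigma$. Let $\eta^t_\sigma$ be $\sigma$ together with the further values produced in $t$ steps of the successive computation of $\eta_\sigma$. Let $t(\sigma)$ be the least $t$ with $\eta^t_\sigma=\eta_\sigma$.

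Let $F_0$ contain just the empty sequence, and put

$$F_{k+1}=\{\rho\cdot0\mid(\exists\sigma\in F_k)[\sigma\subseteq\rho\subseteq\eta_\sigma]\},\qquad d(k)=\max\{t(\sigma)\mid\sigma\in F_k\}.$$

The sets $F_k$ are finite, and $d\le_T K$.

Given $g\in\mathcal C$, let $\sigma_0$ be empty and $\sigma_{k+1}=\eta^{g(k)}_{\sigma_k}\cdot0$. Then $\sigma_k\in F_k$. The function $f=\bigcup_k\sigma_k$ is recursive in $g$, so $f\in\mathcal C$. Whenever $g(k)\ge d(k)$, we have $\eta_{\sigma_k}\subseteq f$, and so $f$ has a bad initial segment of length at least $k$. This can happen for only finitely many $k$. ∎

Proof of Theorem 3. Suppose $h\le_T K$ is a refutation bound for $\mathcal C$. Let $h_s$ be a recursive approximation to $h$. Then $H(j)=\max_s h_s(j)$ is finite and at least $h(j)$.

To compute $\psi_{\langle j,n\rangle}(x)$, run $\varphi_j(x)$ while searching for an $s$ with $h_s(j)>n$. Output $\varphi_j(x)$ if that computation ends first, and $0$ if the search ends first. If $n\ge H(j)$, then $\psi_{\langle j,n\rangle}=\varphi_j$. Otherwise $\psi_{\langle j,n\rangle}$ is total. In particular, $\psi$ includes every recursive function.

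Let $f\in\mathcal C-\mathcal R$, and suppose that $\psi_{\langle j,n\rangle}$ is nontotal and contains $f[\langle j,n\rangle]$. Then $\varphi_j$ is nontotal and $f[h(j)]\subseteq f[n]\subseteq\varphi_j$. There are finitely many such $j$, and finitely many such $n$ for each. By Theorem 2, $\mathcal C-\mathcal R$ is harmless. By Lemma 1, so is $\mathcal C$.

Conversely, let $\mathbf M$ witness that the world $\mathcal C$ is harmless. Take $d$ from Lemma 3, increased if necessary so that $d(n)>n$. To compute $h(j)$ from $K$, conduct the following two searches in parallel and use the first to succeed.

(A) Search for an $x$ with $\varphi_j(x)$ undefined. Put $h(j)=x+1$.

(B) Search for $m,n$ with $j\le m\le n$ such that $\varphi_j$ is defined below $d(n)$ and
$$\varphi_{\mathbf M(\varphi_j[m])}(x)=\varphi_j(x)\quad\text{for }n\le x<d(n).$$
Put $h(j)=d(n)$.

If $\varphi_j$ is nontotal, (A) has a solution. If it is total, (B) has one because $\mathbf M$ $\mathbf{Bc}^*$-identifies $\varphi_j$. So $h$ is total.

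Let $f\in\mathcal C-\mathcal R$. Choose $k$ so that $\varphi_{\mathbf M(f[m])}$ is total for all $m\ge k$. Each of these functions differs from $f$ infinitely often, since $f$ is not recursive. Hence

$$g(n)=\min\{z\mid(\forall m\mid k\le m\le n)(\exists x\mid n\le x<z)[\varphi_{\mathbf M(f[m])}(x)\ne f(x)]\}$$

is total and recursive in $f$. So $g\in\mathcal C$, and there is a $k'\ge k$ with $g(n)<d(n)$ for all $n\ge k'$.

Suppose $j\ge k'$ and $f[h(j)]\subseteq\varphi_j$. Then $h(j)$ came from (B), with witnesses $m,n$, and $\varphi_j[m]=f[m]$. Thus $\mathbf M(f[m])$ agrees with $f$ at all $x$ with $n\le x<d(n)$. This contradicts $g(n)<d(n)$. Therefore $h$ is a refutation bound for $f$. ∎

## 5 Popperian Identification in the Presence of Chance

A probabilistic algorithm generates the data $\varphi^X_e$ from coin tosses $X$. It may produce recursive, nonrecursive and partial functions, each with positive probability. In particular, the probability of agreeing with $\varphi_j$ on $n$ values need not tend to $0$. We work instead with the probability that two independent runs both agree with $\varphi_j$ for that long and later disagree with each other.

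**Theorem 4** *The world* $\{f\in\mathcal T\mid f\le_T X\text{ for some 2-random }X\}$ *is harmless.*

Proof. Define a functional $\Gamma$ by $\Gamma^{0^e\cdot1\cdot X}=\varphi^X_e$. By (F1), every member of this world is $\Gamma^X$ for some 2-random $X$. Put

$$O_\sigma=\{X\mid\sigma\subseteq\Gamma^X\},\qquad D_\sigma=\bigcup\{O_\tau\times O_{\tau'}\mid\tau,\tau'\text{ are incomparable extensions of }\sigma\}.$$

Let $\nu(\sigma)=\lambda(O_\sigma)$ and $\delta(\sigma)=(\lambda\times\lambda)(D_\sigma)$. The sets $O_\sigma$ and $D_\sigma$ are uniformly r.e. open. So $K$ decides whether $\nu(\sigma)\le q$, and whether $\delta(\sigma)\le q$, for rational $q$.

**Claim 1** *For every* $g\in\mathcal T$, $\lim_n\delta(g[n])=0$.

Proof. The sets $D_{g[n]}$ decrease with $n$. A pair $(X,Y)$ in all of them would satisfy $\Gamma^X=\Gamma^Y=g$, and then it would be in none of them. So their intersection is empty. ∎ (Claim 1)

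For $\varepsilon>0$, let $V(\sigma,\varepsilon)=\bigcup\{O_\tau\mid\tau\supseteq\sigma\text{ and }\nu(\tau)\le\varepsilon\}$.

**Claim 2** *If* $\delta(\sigma)\le\varepsilon^2$, *then* $\lambda(V(\sigma,\varepsilon))\le2\varepsilon$.

Proof. Let the $\tau_i$ be the minimal sequences $\tau\supseteq\sigma$ with $\nu(\tau)\le\varepsilon$. They are pairwise incomparable, so the $O_{\tau_i}$ partition $V(\sigma,\varepsilon)$. Writing $w=\sum_i\nu(\tau_i)$, we obtain

$$\varepsilon^2\ \ge\ \delta(\sigma)\ \ge\ \sum_{i\ne i'}\nu(\tau_i)\nu(\tau_{i'})\ =\ w^2-\sum_i\nu(\tau_i)^2\ \ge\ w(w-\varepsilon).$$

This excludes $w>2\varepsilon$. ∎ (Claim 2)

Let $h(j)$ be the least $n$ such that either $\varphi_j$ is undefined somewhere below $n$, or $\varphi_j[n]$ is defined and $\delta(\varphi_j[n])\le4^{-j}$. By Claim 1, $h$ is total, and it is recursive in $K$. Put $V_j=\emptyset$ in the first case and $V_j=V(\varphi_j[h(j)],2^{-j})$ in the second. The $V_j$ are uniformly $K$-r.e. open sets, and $\lambda(V_j)\le2^{1-j}$ by Claim 2.

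Suppose $X$ is 2-random and $f=\Gamma^X$ is total and nonrecursive. By (F3),

$$\lim_n\nu(f[n])=\lambda(\{Y\mid\Gamma^Y=f\})=0.$$

So if $f[h(j)]\subseteq\varphi_j$, a sufficiently long initial segment of $f$ witnesses $X\in V_j$. By (F2), this holds for only finitely many $j$. Thus $h$ is a refutation bound, and Theorem 3 applies. ∎

Repeated experiments may also follow a statistical law which is not computable. By a *stationary process* we mean any Borel probability measure on $\mathcal T$ invariant under the shift. Independent repetition of an experiment with an arbitrary distribution of outcomes is an example.

**Theorem 5** *There is a harmless class which has probability one under every stationary process.*

Proof. Let $\mathrm{per}(\sigma)$ be the least $q\ge1$ such that $\sigma(x)=\sigma(x+q)$ whenever $x+q<|\sigma|$. The events "$\sigma$ occurs starting at position $i$", for $i<\mathrm{per}(\sigma)$, are pairwise disjoint. Under a stationary $\mu$ they are equally likely. Hence

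$$\mu(\{f\mid\sigma\subseteq f\})\le1/\mathrm{per}(\sigma).$$

Let $\sigma_j$ be the shortest $\sigma\subseteq\varphi_j$ with $\mathrm{per}(\sigma)\ge2^j$, if there is one. Let $\mathcal E$ consist of those $f$ which extend $\sigma_j$ for only finitely many $j$. By the Borel–Cantelli lemma, $\mu(\mathcal E)=1$ for every stationary $\mu$.

Let $\psi_0,\psi_2,\psi_4,\ldots$ effectively list the total, purely periodic functions. Let $\psi_{2\langle j,n\rangle+1}$ be $\varphi_j$ if $\varphi_j[n]$ is defined and $\mathrm{per}(\varphi_j[n])\ge2^j$. Otherwise let it be nowhere defined. If $\varphi_j$ is total and not purely periodic, then $\mathrm{per}(\varphi_j[n])$ tends to infinity. So this numbering includes $\mathcal R$.

Let $f\in\mathcal E$, and suppose $\psi_i$ is nontotal and contains $f[i]$. Then $i=2\langle j,n\rangle+1$, where $\varphi_j$ is nontotal and $\sigma_j\subseteq f[n]\subseteq\varphi_j$. There are only finitely many such pairs $j,n$. Theorem 2 now applies. ∎

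Lemma 1 combines the two theorems.

**Corollary 1** *There is a single machine* $\mathbf M$ *such that*

(a) $\mathbf M$ $\mathbf{Bc}^*$-*identifies* $\mathcal R$ *and is* $*$-*Popperian on* $\mathcal R$;

(b) *for almost every* $X$, $\mathbf M$ *is* $*$-*Popperian on every total* $\varphi^X_e$;

(c) *for every stationary process* $\mu$, $\mathbf M$ *is* $*$-*Popperian on* $\mu$-*almost every function.*

## 6 Harmless and Harmful Oracles

For $h\le_T K$, call $\sigma$ $k$-*matched* if there is a $j$ with $k\le j\le|\sigma|$, $h(j)\le|\sigma|$ and $\sigma[h(j)]\subseteq\varphi_j$. This relation is decidable from $K$ and is preserved by extending $\sigma$. Every recursive function has a $k$-matched initial segment, for each $k$. If $f$ has such a segment for each $k$, then $h$ is not a refutation bound for $f$.

The following proof uses the method of Sacks's splitting theorem [17].

**Theorem 6** *No nonrecursive r.e. set is harmless.*

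Proof. Let $a_0,a_1,\ldots$ be a one-one recursive enumeration of a nonrecursive set $A$, and fix $h\le_T K$. Let $Q(k,\sigma,s)$ be a recursive predicate whose limit in $s$ tells whether $\sigma$ is $k$-matched. We split $A$ into r.e. sets $B_0$ and $B_1$. Let $B^s_i$ be the part of $B_i$ enumerated before stage $s$.

For $c=2k+i$ with $i\in\{0,1\}$, let $l(c,s)$ be the least $n<s$ with $Q(k,B^s_i[n],s)$, or $s$ if there is none. Let $r(c,s)=\max_{t\le s}l(c,t)$.

> Begin stage $s$
>
> Find the least $c=2k+i\le s$ with $a_s<r(c,s)$. If there is one, put $a_s$ into $B_{1-i}$. Otherwise put $a_s$ into $B_0$.
>
> End stage $s$

We show by induction on $c=2k+i$ that $r(c,\cdot)$ is bounded and that $B_i$ has a $k$-matched initial segment. Choose $s_0\ge c$ so that, for $s\ge s_0$, $a_s$ exceeds the bounds for all $c'<c$. Then, for $s\ge s_0$, no number below $r(c,s)$ enters $B_i$ at stage $s$ or later.

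*Case 1: $r(c,\cdot)$ is unbounded.* Then $B_i$ is recursive, so some $B_i[n]$ is $k$-matched. It follows that $l(c,s)\le n$ for all large $s$. So this case cannot occur.

*Case 2: $r(c,\cdot)$ is bounded by $b$.* Take $s>b$ so large that $B^s_i[b]=B_i[b]$ and $Q(k,\cdot,s)$ is correct on all initial segments of $B_i[b]$. Since $l(c,s)\le b<s$, one of these segments is $k$-matched.

Hence $h$ is a refutation bound for neither $B_0$ nor $B_1$. Both are recursive in $A$, and at least one is nonrecursive. As $h$ was arbitrary, Theorem 3 completes the proof. ∎

If $A$ is low, then $K\equiv_T A'$ computes a function dominating all members of $\mathcal R^A$. The nonrecursive low r.e. sets therefore show that the converse of Lemma 3 fails.

Also, parts (b) and (c) of Corollary 1 cannot be composed. The tosses of a coin whose bias has binary expansion $K$ almost surely compute $K$, which is not harmless.

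**Corollary 2** *The harmless oracles form a class which has measure one, is meager, and is not closed under join. Some Martin-Löf random sets are not harmless.*

Proof. Theorem 4 gives measure one. For each $h\le_T K$ and each $k$, the $k$-matched binary sequences are dense. There are countably many such $h$, so comeager many sets are nonrecursive and have no $K$-recursive refutation bound.

If $X$ is 2-random, then $X$ and $X\triangle K$ are harmless, but their join computes $K$. Finally, Chaitin's $\Omega$ is Martin-Löf random and computes $K$ [5]. ∎

Below $K$, harmlessness is a question about an index set.

**Theorem 7** *Suppose* $A\le_T K$. *Then* $A$ *is harmless iff* $I_A=\{e\mid\varphi^A_e\in\mathcal T-\mathcal R\}$ *is* $\Sigma^0_3$.

Proof. Suppose $A$ is harmless. Take $d$ from Lemma 3 and $h$ from Theorem 3. The running time of a total $\varphi^A_e$ belongs to $\mathcal R^A$. Hence $e\in I_A$ iff there is a $k$ such that

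- for all $x$, $\varphi^A_e(x)$ halts within $d(x)+k$ steps, and
- for all $j\ge k$, the first $h(j)$ values so computed do not form an initial segment of $\varphi_j$.

This condition is $\Sigma^0_2$ relative to $K$, that is, $\Sigma^0_3$.

Conversely, let $I_A=\{e\mid(\exists k)(\forall n)P(e,k,n)\}$ with $P\le_T K$. Given $j$, for each $e,k\le j$ use $K$ to find an $n$ such that either $P(e,k,n)$ fails, or $\varphi^A_e[n]$ is defined and not contained in $\varphi_j$. Such an $n$ exists, since if $P(e,k,\cdot)$ never fails then $\varphi^A_e$ is total and nonrecursive. Let $h(j)$ be the largest $n$ found.

If $e\in I_A$ with witness $k$, then $\varphi^A_e[h(j)]\not\subseteq\varphi_j$ for all $j\ge\max(e,k)$. So $h$ is a refutation bound for $\mathcal R^A$. ∎

**Corollary 3** *Every set* $A\le_T K$ *of minimal Turing degree is harmless.*

Proof. By minimality, $e\in I_A$ iff $\varphi^A_e$ is total and computes $A$. This is $\Sigma^0_3$ relative to $A$. Jockusch and Posner [9] proved that such an $A$ satisfies $A''\equiv_T K'$. So $I_A$ is $\Sigma^0_3$. ∎

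## 7 Relating Reliable and Popperian Classes over Different Worlds

The remaining criteria are sensitive to a different feature of the world.

**Definition 7** For worlds $\mathcal C$ and $\mathcal D$, $\mathcal C\preceq\mathcal D$ iff every $\Pi^0_1$ class which meets $\mathcal C$ also meets $\mathcal D$.

The next construction records running times in function values, as in [1] and [3, Theorem 40].

**Theorem 8** *Let* $\mathcal D$ *be a world and* $U$ *a recursive tree with* $[U]\cap\mathcal D=\emptyset$. *There is a class* $\mathcal S\in\mathbf P^*_{\mathcal D}\mathbf{Ex}^0_0\cap\mathbf R_{\mathcal D}\mathbf{Ex}^0_0$ *with the following properties.*

(a) *If* $m\in N$ *and* $\mathbf M$ $\mathbf{Bc}^m$-*identifies* $\mathcal S$, *there is a* $\sigma$ *such that* $\sigma\cdot2\rho$ *is bad for* $\mathbf M$ *for all* $\rho\in U$.

(b) *If* $\mathbf M$ *converges on every member of* $\mathcal S$, *there is a* $\sigma$ *such that* $\mathbf M(\sigma\cdot2\rho)=\mathbf M(\sigma)\ne{?}$ *for all* $\rho\in U$.

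Proof. Let $\mathbf M_0,\mathbf M_1,\ldots$ effectively list the partial recursive maps from finite sequences to $N\cup\{?\}$. For each $c$, let $\sigma^c_0=(c)$ and go to stage $0$.

> Begin stage $k$
>
> 1. Write $\sigma=\sigma^c_k$. By dovetailing, search for a $\rho\in U$ as follows.
>    - If $c=2\langle i,m\rangle$, require that $\mathbf M_i(\sigma\cdot2\rho)$ be a program which converges on $|\sigma|+|\rho|+x$ for each $x\le m$. After finding $\rho$, idle until the number of steps taken exceeds these $m+1$ values. Let $w=m+1$.
>    - If $c=2i+1$, require that $\mathbf M_i(\sigma)$ and $\mathbf M_i(\sigma\cdot2\rho)$ be defined, and either differ or both be $?$. Let $w=1$.
> 2. If step 1 ends after $t$ steps, let $\sigma^c_{k+1}$ be $\sigma\cdot2\rho$ followed by $w$ copies of $2t+1$. Go to stage $k+1$.
>
> End stage $k$

Let $p$ be recursive with $\varphi_{p(c)}=\bigcup_k\sigma^c_k$. Let $\mathcal S$ consist of the total functions $\varphi_{p(c)}$.

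For (a), take $\mathbf M=\mathbf M_i$ and $c=2\langle i,m\rangle$. If all stages ended, $\mathbf M$ would make infinitely many conjectures with at least $m+1$ errors on $\varphi_{p(c)}\in\mathcal S$. So some stage does not end, and its $\sigma$ is as required. For (b), take $c=2i+1$. If all stages ended, $\mathbf M$ would not converge on $\varphi_{p(c)}\in\mathcal S$. Again, the stage which does not end supplies $\sigma$.

It remains to learn $\mathcal S$. Call a nonempty $\tau$ with $\tau(0)=c$ *admissible* if $\tau\subseteq\sigma^c_k\cdot2\rho$ for some defined $\sigma^c_k$ and some $\rho\in U$.

Admissibility is decidable. Starting with $k=0$, suppose we have computed $\sigma^c_k\subseteq\tau$. If the rest of $\tau$ has the form $2\rho$, accept iff $\rho\in U$. Otherwise let $2t+1$ be the first odd entry in the rest of $\tau$, and run step 1 of stage $k$ for $t$ steps. Reject if it has not ended. If it has, we know $\sigma^c_{k+1}$. Accept if $\tau\subseteq\sigma^c_{k+1}$, reject if the two are incomparable, and otherwise repeat with $k+1$.

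Let $\mathbf L$ output $?$ on the empty sequence and $p(\tau(0))$ on admissible $\tau$. On any other $\tau$ it outputs a program for the zero function, using different programs for different lengths. Then $\mathbf L$ $\mathbf{Ex}^0_0$-identifies $\mathcal S$. Let $f\in\mathcal D$ and $c=f(0)$.

*Case 1: Some nonempty initial segment of $f$ is inadmissible.* All longer ones are inadmissible too. So $\mathbf L$ does not converge on $f$, and its conjectures are eventually total.

*Case 2: All are admissible, and $f$ has infinitely many odd entries.* Then $f=\varphi_{p(c)}$, and the only program conjectured is correct.

*Case 3: All are admissible, and $f$ has finitely many odd entries.* Then $f=\sigma^c_k\cdot2g$ for some $k$ and some $g\in[U]$. Since $g\le_T f$, we have $g\in\mathcal D$, a contradiction.

Thus $\mathbf L$ is reliable and $*$-Popperian on $\mathcal D$. ∎

It follows that chance is no longer free when the number of anomalies is bounded.

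**Corollary 4** *For each* $\varepsilon>0$ *there is an* $\mathcal S\in\mathbf P^*_{\mathcal R}\mathbf{Ex}^0_0$ *with the following property. For every* $m\in N$ *and every* $\mathbf M$ *which* $\mathbf{Bc}^m$-*identifies* $\mathcal S$, *some probabilistic algorithm generates data on which, with probability above* $1-\varepsilon$, *all but finitely many conjectures of* $\mathbf M$ *are nontotal.*

Proof. The complement of a suitable level of a universal Martin-Löf test is $[U]$ for a recursive binary tree $U$ with $\lambda([U])>1-\varepsilon$ and no recursive path. Apply Theorem 8(a) with $\mathcal D=\mathcal R$, and generate $\sigma\cdot2X$. ∎

**Theorem 9** *For worlds* $\mathcal C$ *and* $\mathcal D$,

$$\mathbf R_{\mathcal D}\mathbf{Ex}\subseteq\mathbf R_{\mathcal C}\mathbf{Ex}\iff\mathcal C\preceq\mathcal D.$$

*Moreover, if* $\mathcal C\not\preceq\mathcal D$, *some member of* $\mathbf P^*_{\mathcal D}\mathbf{Ex}^0_0\cap\mathbf R_{\mathcal D}\mathbf{Ex}^0_0$ *lies outside* $\mathbf R_{\mathcal C}\mathbf{Ex}^*\cup\bigcup_{m\in N}\mathbf P^*_{\mathcal C}\mathbf{Bc}^m$.

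Proof. Suppose $\mathcal C\preceq\mathcal D$ and $\mathbf M$ converges on $f\in\mathcal C$ to an incorrect program $e$. Choose $n$ so that $f[n]\not\subseteq\varphi_e$ and $\mathbf M(f[n'])=e$ for all $n'\ge n$. The class

$$\{g\supseteq f[n]\mid(\forall n'\ge n)[\mathbf M(g[n'])=e]\}$$

is $\Pi^0_1$ and contains $f$, so it meets $\mathcal D$. On each of its members $\mathbf M$ converges to an incorrect program. Thus every machine reliable on $\mathcal D$ is reliable on $\mathcal C$.

Suppose instead that $U$ is a recursive tree such that $[U]$ misses $\mathcal D$ and contains some $g\in\mathcal C$. Since $\mathcal R\subseteq\mathcal D$, each $\sigma\cdot2g$ is a nonrecursive member of $\mathcal C$. No program computes such a function almost everywhere. The class $\mathcal S$ of Theorem 8 is therefore outside $\mathbf R_{\mathcal C}\mathbf{Ex}^*$ by (b), and outside each $\mathbf P^*_{\mathcal C}\mathbf{Bc}^m$ by (a). ∎

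Theorem 1(c) is contained in the case $\mathcal D=\mathcal R$, $\mathcal C=\mathcal T$. The same ordering governs the $*$-Popperian criteria once the halting set is available.

**Theorem 10** *Let* $\mathcal C,\mathcal D$ *be worlds such that* $f\oplus K\in\mathcal C$ *for all* $f\in\mathcal C$. *Let* $\mathbf I$ *be* $\mathbf{Ex}$ *or* $\mathbf{Bc}^a$, *where* $a\in N\cup\{*\}$. *Then* $\mathbf P^*_{\mathcal D}\mathbf I\subseteq\mathbf P^*_{\mathcal C}\mathbf I$ *iff* $\mathcal C\preceq\mathcal D$.

Proof. Given $\mathbf M$, consider all $g\oplus u$ such that, for each $k$, $u(k)=\langle n,x\rangle$ where $n\ge k$ and $\mathbf M(g[n])$ is a program diverging on $x$. These form a $\Pi^0_1$ class. If $\mathbf M$ is not $*$-Popperian on some $f\in\mathcal C$, the class has a member recursive in $f\oplus K$, and so meets $\mathcal C$. If $\mathcal C\preceq\mathcal D$, it then meets $\mathcal D$, and $\mathbf M$ is not $*$-Popperian on $\mathcal D$. This proves one direction.

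For the other direction, Theorem 9 leaves only $\mathbf I=\mathbf{Bc}^*$. We follow the plan of [3, Theorem 17], with a tree in place of the simple set used there. Take a recursive tree $U$ with $[U]\cap\mathcal D=\emptyset$ and with a path $g\in\mathcal C$.

If the odd entries of a finite or infinite sequence are, in order, $2\langle a_0,e_0\rangle+1,\ 2\langle a_1,e_1\rangle+1,\ldots$, call $(a_0,a_1,\ldots)$ its *trace*. Call the last $e_i$, if there is one, its *label*. Let $\mathcal S$ consist of the functions $f$ whose trace is a nonempty finite sequence in $U$ and whose label is a program for $f$.

If $\tau$ has label $e$ and trace in $U$, let $\mathbf L(\tau)$ be the following program. On input $y$, it runs $\varphi_e(y)$ if $\tau\subseteq\varphi_e$ is verified within $y$ steps, and outputs $0$ otherwise. On all other $\tau$, let $\mathbf L(\tau)$ compute the zero function. Then $\mathbf L$ $\mathbf{Bc}^*$-identifies $\mathcal S$.

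Let $f\in\mathcal D$. If its trace is empty or leaves $U$, the conjectures are eventually total. Otherwise its trace is finite, since $f$ computes no path of $U$. So $f$ has a label $e$. If $\varphi_e$ is total, the conjectures are again eventually total. If it is not, then $f[n]\not\subseteq\varphi_e$ for large $n$, and the conjectures compute the zero function. Hence $\mathcal S\in\mathbf P^*_{\mathcal D}\mathbf{Bc}^*$.

Now suppose $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal S$. Let $\sigma_0$ be empty. Given $\sigma_k$ with trace $g[k]$, the recursion theorem effectively provides an $e$ such that

$$\varphi_e=\eta_\tau,\qquad\text{where }\tau=\sigma_k\cdot(2\langle g(k),e\rangle+1).$$

The values of $\eta_\tau$ beyond $\tau$ are even. If $\eta_\tau$ were total it would belong to $\mathcal S$, contrary to Lemma 2. So it is finite and can be found using $K$. Put $\sigma_{k+1}=\eta_\tau$.

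The function $\bigcup_k\sigma_k$ is recursive in $g\oplus K$, so it belongs to $\mathcal C$. By Lemma 2 it has infinitely many bad initial segments. Thus $\mathcal S\notin\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$. ∎

The two extremes of $\preceq$ are known in computable structure theory. An oracle $A$ is *low for isomorphism* if any two computable structures with an $A$-computable isomorphism have a computable one. Franklin and Turetsky [6] proved that this is equivalent to $\mathcal R^A\preceq\mathcal R$. An oracle is *high for isomorphism* if it computes an isomorphism between any two isomorphic computable structures. Calvert, Franklin and Turetsky [2, Proposition 2.6] proved that this is equivalent to $\mathcal T\preceq\mathcal R^A$. Theorems 9 and 10 now give the following.

**Corollary 5** *For every oracle* $A$ *and every* $a\in N\cup\{*\}$,

(a) $\mathbf R_{\mathcal R^A}\mathbf{Ex}=\mathbf R_{\mathcal R}\mathbf{Ex}$ *iff* $A$ *is low for isomorphism;*

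(b) $\mathbf R_{\mathcal R^A}\mathbf{Ex}=\mathbf R_{\mathcal T}\mathbf{Ex}$ *iff* $\mathbf P^*_{\mathcal R^A}\mathbf{Bc}^a=\mathbf P^*_{\mathcal T}\mathbf{Bc}^a$ *iff* $A$ *is high for isomorphism.*

Some nonempty $\Pi^0_1$ class has no hyperarithmetical member [16]. So for each of these criteria, imposing the restriction on all hyperarithmetical functions still leaves strictly more learning power than imposing it on $\mathcal T$.

Two questions remain.

**Open Question 1** *If* $A$ *is harmless, is* $A\oplus X$ *harmless for almost every* $X$*?*

**Open Question 2** *When does* $\mathbf P^*_{\mathcal D}\mathbf{Bc}^*\subseteq\mathbf P^*_{\mathcal C}\mathbf{Bc}^*$ *hold if the world* $\mathcal C$ *is neither harmless nor closed under join with* $K$*?*
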